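# Finding Sharp Minimum Norm Solutions by Globally Lipschitz Methods and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an implicit and an explicit fixed point method for convexly constrained linear inverse problems in Hilbert spaces. For any $L>\kappa>0$, their outputs are $L$-Lipschitz functions of the data, however ill-posed the problem is. The mapping that they approximate is nevertheless exact at every datum whose solution is sharp with constant $\kappa$ and lies in a prescribed ball. No $L<\kappa$ is possible in general. For $L=2\kappa$ the cost is polylogarithmic in the accuracy, uniformly over all data. As an application, the robust null space property yields an efficiently computable decoder for sparse vectors and low-rank matrices which is exact and has a dimension-free Lipschitz constant. The minimum $\ell_1$-norm decoder has no such constant, even for Gaussian matrices.

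## 1. Introduction

Let $H$ and $H_1$ be real Hilbert spaces, let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H_1$ be bounded and linear. A mapping $R:H_1\to H$ is $L$-Lipschitz if
$$\|Rb-Rb'\|\le L\|b-b'\|,\qquad b,b'\in H_1, \tag{1.1}$$
and nonexpansive if this holds with $L=1$. We are concerned with the constrained linear inverse problem
$$Ax=b,\qquad x\in C. \tag{1.2}$$
Write $S_b$ for the set of minimizers of $\|Ax-b\|$ over $C$. When $S_b\ne\emptyset$, its element of minimum norm is denoted by $A_C^\dagger b$. Yang, Liou, and Yao [1] treat $S_b$ as the fixed point set of a nonexpansive mapping $T$. They prove that the solutions of
$$x_t=\beta Tx_t+(1-\beta)P_C[(1-t)x_t] \tag{1.3}$$
converge strongly to $A_C^\dagger b$ as $t\to0^+$, and they give an explicit iteration with the same limit. In image reconstruction one often minimizes an $\ell_1$-norm or a nuclear norm in place of the Hilbert norm.

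Since data are noisy, a method must be judged as a mapping from data to solutions. Two properties are desirable.

* *Stability:* the mapping satisfies (1.1), with a moderate constant, on the whole data space.
* *Exactness:* it returns a solution at each datum where the problem is well conditioned.

For fixed $t$, scheme (1.3) is Lipschitz in $b$, but it is biased even when $C=H=\mathbb R$ and $A=I$. Its limit $A_C^\dagger$ is exact, but may be discontinuous. We ask whether one efficient method can have both properties.

To say which data are well conditioned, fix $\kappa>0$ and a lower semicontinuous convex function $\varphi:C\to\mathbb R$, and put
$$\Phi(x,y)=\varphi(x)+\kappa\|Ax-y\|. \tag{1.4}$$
We call $b$ *sharp* if $\Phi(\cdot,b)$ has a nonempty set $S$ of minimizers over $C$ and
$$d(x,S)\le \Phi(x,b)-\min_C\Phi(\cdot,b),\qquad x\in C \tag{1.5}$$
(cf. [2]). For $\varphi=0$ and $b\in A(C)$, this is the error bound $d(x,S_b)\le\kappa\|Ax-b\|$ at the single datum $b$. If $\varphi$ is a norm, $S=\{p\}$, and $Ap=b$, it is a quantitative form of the statement that $p$ is the unique solution of (1.2) of minimum norm $\varphi$. The sharp data need not form a convex set, and we assume nothing about the other data.

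Two earlier approaches bear on this question.

The first is to solve the minimization problem. Sharpness permits linear convergence [3, 4]. Colbrook [5] and Colbrook, Antun, and Hansen [6] give fast methods with estimates of the form
$$\|R(Ap+e)-p\|\le \text{const}\cdot(\text{noise level}+\text{model error}+\text{tolerance}). \tag{1.6}$$
Such an estimate compares a perturbed datum with a good one. The selection theorems of Dontchev [7] and Messerschmidt [8] also give estimates at distinguished points. None of these estimates implies (1.1), which compares any two data, however close they are to each other.

The second approach is Lipschitz extension. If $b,b'$ are sharp with unique minimizers $p,p'$, then adding the two inequalities (1.5) gives $\|p-p'\|\le\kappa\|b-b'\|$. By Kirszbraun's theorem [9], the correspondence $b\mapsto p$ has a $\kappa$-Lipschitz extension to $H_1$. Cohen, DeVore, Petrova, and Wojtaszczyk [10] use extension theorems to obtain stable decoders in compressed sensing, and Balan and Zou [11] do so in phase retrieval. This does not supply an efficient algorithm. The known formulas for the extension [12, 13] optimize over the whole set from which one extends. For $s$-sparse vectors in $\mathbb R^N$, that set is a union of $\binom Ns$ subspaces.

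Our remedy is to take proximal steps in the unknown and in the datum together, with the two variables running in opposite directions. We prescribe $x_0=u$ and $y_n=b$, and require
$$(x_k,y_{k-1})=\mathop{\rm argmin}_{x\in C,\ y\in H_1}\Big\{\tau_k\Phi(x,y)+\frac12\|x-x_{k-1}\|^2+\frac{L^2}2\|y-y_k\|^2\Big\},\quad 1\le k\le n. \tag{1.7}$$
The output is $R_nb=x_n$.

Let $L>\kappa$ and $M>0$, and suppose that $u$ minimizes $\varphi$ over $C$. With suitable steps $\tau_k$, we prove that every $R_n$ is $L$-Lipschitz and that $R_n$ converges uniformly on $H_1$ to a mapping $R$. This mapping satisfies $Rb\in S$ at every sharp datum with $d(u,S)\le M$. We then give an explicit method, all of whose outputs are $L$-Lipschitz as well. For $L=2\kappa$ and $0<\delta\le1$, it computes $Rb$ to within $\delta M$, for every $b$, using
$$O\Big((1+\kappa\|A\|)\log^5\frac{2+\kappa\|A\|}{\delta}\Big) \tag{1.8}$$
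applications of $A$, $A^*$, and proximal mappings of $\varphi$ on $C$. We know of no earlier efficient method that is stable and exact in this sense. Section 4 treats the constrained pseudoinverse and the recovery of sparse vectors and low-rank matrices.

Several ingredients come from earlier work. Geometrically decreasing steps for sharp problems are studied in [3], and approximate sharpness is used in [5]. The coupling in (1.7) is a nonlinear form of Redheffer's composition of scattering operators [14]. The explicit method is built on Tseng's splitting [15].

## 2. Preliminaries

Let $Z$ be a real Hilbert space and let $g:Z\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous. The minimizer $z^+=\operatorname{prox}_g z$ of $g+\frac12\|\cdot-z\|^2$ is characterized by $z-z^+\in\partial g(z^+)$.

**Lemma 2.1** (see [16]). *The operator $\partial g$ is monotone and $\operatorname{prox}_g$ is nonexpansive. For $z^+=\operatorname{prox}_gz$ and every $w$ with $g(w)<\infty$,*
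$$\|z^+-w\|^2+\|z^+-z\|^2+2\big(g(z^+)-g(w)\big)\le\|z-w\|^2. \tag{2.1}$$
*In particular,*
$$\|z^+-z\|^2\le g(z)-g(z^+). \tag{2.2}$$

**Lemma 2.2.** *If $F:Z\to Z$ is Lipschitz and strongly monotone, then exactly one $z$ satisfies $-Fz\in\partial g(z)$.*

Indeed, these points are the fixed points of $\operatorname{prox}_{tg}\circ(I-tF)$, which is a contraction for small $t>0$.

**Lemma 2.3.** *If $a_0=0$ and $a_1,\dots,a_n\in Z$, then*
$$2\sum_{k=1}^n\langle a_k-a_{k-1},a_k\rangle\ge\|a_n\|^2+\frac1{n^2}\sum_{k=1}^n\|a_k\|^2. \tag{2.3}$$

To see this, note that the left side equals $\|a_n\|^2+\sum_i\|a_i-a_{i-1}\|^2$, and that $\|a_k\|^2\le n\sum_i\|a_i-a_{i-1}\|^2$ for each $k$.

Throughout, the following conventions apply:

(i) $d(x,S)$ is the distance from $x$ to $S$, and $P_C$ is the metric projection onto $C$;

(ii) a function defined on a closed convex set is extended by $+\infty$ outside it;

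(iii) products of Hilbert spaces carry the usual Hilbert norm unless another is specified.

## 3. Main Results

The implicit method does not need the special form (1.4). Let $u\in C$, $\kappa>0$, and $\ell\ge0$, and let $\Phi:C\times H_1\to\mathbb R$ satisfy the following conditions:

(A1) $\Phi$ is jointly convex and lower semicontinuous;

(A2) $|\Phi(x,y)-\Phi(x,y')|\le\kappa\|y-y'\|$ for all $x,y,y'$;

(A3) $\Phi(u,y)\le\Phi(x,y)+\ell\|x-u\|$ for all $x,y$.

The function (1.4) satisfies them with $\ell=\kappa\|A\|$ whenever $u$ minimizes $\varphi$ over $C$. Given $L>\kappa$ and $M>0$, put
$$q=\frac\kappa L,\qquad \sigma=\sqrt{1-q^2},\qquad \tau_k=\sigma Mq^{k-2},\qquad \tau=\sum_{k=1}^\infty\tau_k,\qquad K=(\ell+3)\tau. \tag{3.1}$$

**Theorem 3.1.** *Assume (A1)–(A3), let $L>\kappa$ and $M>0$, and choose the steps (3.1).*

(i) *For every $n\ge1$ and $b\in H_1$, system (1.7) with $x_0=u$ and $y_n=b$ has a unique solution. The mapping $R_n:b\mapsto x_n$ is $L$-Lipschitz.*

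(ii) *There is an $L$-Lipschitz mapping $R:H_1\to C$ such that*
$$\|R_nb-Rb\|\le Kq^{n/2},\qquad b\in H_1,\ n\ge1. \tag{3.2}$$

(iii) *Let $b\in H_1$, $\emptyset\neq S\subset C$, and $\varepsilon\ge0$ satisfy $d(u,S)\le M+\varepsilon$ and*
$$d(x,S)\le\Phi(x,b)-\Phi(p,b)+\varepsilon,\qquad x\in C,\ p\in S. \tag{3.3}$$
*Then*
$$d(R_nb,S)\le Mq^n+\sqrt{\frac{L+\kappa}{L-\kappa}}\;\varepsilon,\qquad d(Rb,S)\le\sqrt{\frac{L+\kappa}{L-\kappa}}\;\varepsilon. \tag{3.4}$$
*In particular, $Rb$ minimizes $\Phi(\cdot,b)$ whenever (1.5) holds and $d(u,S)\le M$.*

*Proof.* We begin with existence and uniqueness. For $z=(x_k,y_{k-1})_{k=1}^n$, set
$$g(z)=\sum_{k=1}^n\tau_k\Phi(x_k,y_{k-1}),\qquad Fz=\big(x_k-x_{k-1},\ L^2(y_{k-1}-y_k)\big)_{k=1}^n,$$
where $x_0=u$ and $y_n=b$. System (1.7) says exactly that $-Fz\in\partial g(z)$. The mapping $F$ is affine and continuous. It is strongly monotone by Lemma 2.3, applied to the $x$-components in increasing order and to the $y$-components in decreasing order. Lemma 2.2 therefore gives a unique solution.

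Each step $(x_{k-1},y_k)\mapsto(x_k,y_{k-1})$ is the proximal mapping of $\tau_k\Phi$ for the norm $(\|x\|^2+L^2\|y\|^2)^{1/2}$. Let primes denote the solution for another datum $b'$. Nonexpansiveness gives
$$\|x_k-x_k'\|^2+L^2\|y_{k-1}-y_{k-1}'\|^2\le\|x_{k-1}-x_{k-1}'\|^2+L^2\|y_k-y_k'\|^2.$$
On summing over $k$, all intermediate terms cancel, and we are left with
$$\|x_n-x_n'\|^2+L^2\|y_0-y_0'\|^2\le L^2\|b-b'\|^2. \tag{3.5}$$
This proves (i).

Next we bound the increments. The pair $(x_k,y_{k-1})$ also minimizes (1.7) in each variable separately. Applying (2.2) in each variable, and using (A2), we get
$$L\|y_{k-1}-y_k\|\le q\tau_k,\qquad \frac{\|x_k-x_{k-1}\|^2}{\tau_k}\le\Phi(x_{k-1},y_{k-1})-\Phi(x_k,y_{k-1}). \tag{3.6}$$
In particular, $\kappa\sum_k\|y_{k-1}-y_k\|\le\tau$. Put $E=\sum_{k=1}^n\|x_k-x_{k-1}\|^2/\tau_k$. By (3.6), (A2), (A3), and the Cauchy–Schwarz inequality,
$$E\le\Phi(u,y_0)-\Phi(x_n,b)+\tau\le\ell\|x_n-u\|+2\tau\le\ell\sqrt{E\tau}+2\tau.$$
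Hence $E\le(\ell+2)^2\tau$. Since $\sum_{i>k}\tau_i=\tau q^k$, another use of Cauchy–Schwarz yields
$$\|x_j-x_k\|\le(\ell+2)\tau q^{k/2},\qquad L\|y_k-b\|\le\tau q^k,\qquad 0\le k\le j\le n. \tag{3.7}$$
For $1\le k<n$, the first $k$ equations in (1.7) form the system of length $k$ with datum $y_k$. Thus $x_k=R_ky_k$, and
$$\|R_nb-R_kb\|\le\|x_n-x_k\|+L\|y_k-b\|\le Kq^{k/2}.$$
So $\{R_n\}$ is uniformly Cauchy, and (ii) follows.

Finally, assume (3.3). We follow the indefinite quantity
$$Q_k=d_k^2-r_k^2,\qquad\text{where } d_k=d(x_k,S),\quad r_k=L\|y_k-b\|.$$
Put $h_k=L\|y_{k-1}-y_k\|$. For $p\in S$, inequality (2.1) with $w=(p,b)$ gives
$$d_k^2+r_{k-1}^2+h_k^2+2\tau_k\big(\Phi(x_k,y_{k-1})-\Phi(p,b)\big)\le\|x_{k-1}-p\|^2+r_k^2.$$
By (A2) and (3.3),
$$\Phi(x_k,y_{k-1})-\Phi(p,b)\ge d_k-\varepsilon-qr_k-qh_k.$$
Insert this bound, use $h_k^2-2q\tau_kh_k\ge-q^2\tau_k^2$, and take the infimum over $p$. The result is
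$$Q_k+2\tau_k(d_k-qr_k-\varepsilon)\le Q_{k-1}+q^2\tau_k^2. \tag{3.8}$$
Moreover, $q^2+\sigma^2=1$, so Cauchy–Schwarz shows that
$$qr_k+\sigma\sqrt{Q_k}\le\sqrt{r_k^2+Q_k}=d_k\qquad\text{whenever }Q_k\ge0. \tag{3.9}$$

Set $m_k=Mq^k$ and $\eta=(1+q)\varepsilon/\sigma=\varepsilon\sqrt{(L+\kappa)/(L-\kappa)}$. We claim that
$$Q_k\le(m_k+\eta)^2,\qquad 0\le k\le n. \tag{3.10}$$
This holds for $k=0$, because $d_0\le M+\varepsilon\le M+\eta$. Suppose that it holds for $k-1$ and fails for $k$. Then (3.8) and (3.9) imply
$$(m_k+\eta)^2+2\tau_k\big(\sigma(m_k+\eta)-\varepsilon\big)-q^2\tau_k^2<(m_{k-1}+\eta)^2. \tag{3.11}$$
We have $\tau_k=\sigma m_k/q^2$, $\sigma\eta-\varepsilon=q\varepsilon$, and $\sigma\varepsilon=(1-q)\eta$. Consequently the left side of (3.11) equals
$$m_k^2\Big(1+\frac{\sigma^2}{q^2}\Big)+2m_k\eta\Big(1+\frac{1-q}q\Big)+\eta^2=\Big(\frac{m_k}q+\eta\Big)^2.$$
This is the right side, a contradiction. Thus (3.10) holds.

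Since $y_n=b$, we have $r_n=0$ and $Q_n=d(R_nb,S)^2$. This gives the first inequality in (3.4), and the second follows from (ii). The last assertion is the case $\varepsilon=0$, because the set of minimizers is closed. $\square$

**Remark 3.2.** The threshold $\kappa$ cannot be lowered by any method. Take $C=H=H_1=\mathbb R$, $\varphi=0$, and $Ax=x/\kappa$ in (1.4). Every datum is sharp, so exactness forces $Rb=\kappa b$ on an interval.

We now turn to the explicit method, for $\Phi$ of the form (1.4). Fix $n\ge2$. For $z=(x_k,v_k)_{k=1}^n$ in $Z=(H\times H_1)^n$, write $\pi z=x_n$ and, with $x_0=u$, define
$$F_bz=\Big(x_k-x_{k-1}+LA^*v_k,\ \ \sum_{i=k}^nv_i+L(b-Ax_k)\Big)_{k=1}^n. \tag{3.12}$$
Now let $g(z)=\sum_k\tau_k\varphi(x_k)$ if $x_k\in C$ and $\|v_k\|\le q\tau_k$ for all $k$, and let $g(z)=+\infty$ otherwise. The proximal mapping of a positive multiple of $g$ splits into $n$ proximal mappings of multiples of $\varphi$ on $C$ and $n$ projections onto balls. Put
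$$t=\frac1{2(n+L\|A\|)},\qquad\beta=\frac t{2n^2}.$$
Starting from $z_0=(u,0)_{k=1}^n$ and $w_0=u$, define
$$\begin{aligned}
\bar z_j&=\operatorname{prox}_{tg}(z_j-tF_bz_j),\\
z_{j+1}&=\bar z_j-t(F_b\bar z_j-F_bz_j),\\
w_{j+1}&=(1-\beta)w_j+\beta\,\pi\bar z_j.
\end{aligned} \tag{3.13}$$
An *operation* will mean an application of $A$ or $A^*$, a proximal mapping of a multiple of $\varphi$ on $C$, a projection onto a ball, or a linear combination of two vectors. One step of (3.13) takes $O(n)$ operations.

**Theorem 3.3.** *Let $\Phi$ be given by (1.4), and let $u$ minimize $\varphi$ over $C$. Let $L>\kappa$ and $M>0$, and take $K$ and $R$ from Theorem 3.1 with $\ell=\kappa\|A\|$. Then every output $b\mapsto w_j(b)$ of (3.13) is an $L$-Lipschitz mapping of $H_1$ into $C$, and*
$$\|w_j(b)-Rb\|\le K\big(q^{n/2}+2e^{-\beta j/2}\big),\qquad b\in H_1. \tag{3.14}$$
*If $L=2\kappa$ and $0<\delta\le1$, accuracy $\delta M$ is reached for all $b$ within the number of operations (1.8), with an absolute implied constant.*

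*Proof.* We first show that
$$2\langle F_bz-F_{b'}z',z-z'\rangle\ge\|\pi(z-z')\|^2+\frac1{n^2}\|z-z'\|^2-L^2\|b-b'\|^2. \tag{3.15}$$
Write $z-z'=(\xi_k,\zeta_k)_k$, $\xi_0=0$, and $\zeta=\sum_k\zeta_k$. The terms containing $A$ and $A^*$ cancel, so the left side equals
$$2\sum_k\langle\xi_k-\xi_{k-1},\xi_k\rangle+\sum_k\|\zeta_k\|^2+\|\zeta\|^2+2L\langle b-b',\zeta\rangle.$$
The last two terms add up to at least $-L^2\|b-b'\|^2$. Lemma 2.3 now gives (3.15).

Consider two runs of (3.13), with data $b,b'$ and arbitrary starting points. Put
$$a=z_j-z_j',\qquad\bar a=\bar z_j-\bar z_j',\qquad a^+=z_{j+1}-z_{j+1}'.$$
The linear part $G$ of $F_b$ does not depend on $b$. It is the sum of a block diagonal operator of norm at most $\max\{2,n\}=n$ and a skew operator of norm $L\|A\|$. Therefore
$$\|a^+-\bar a\|=t\|G(a-\bar a)\|\le\tfrac12\|a-\bar a\|.$$
Also $z_j-z_{j+1}\in t(\partial g(\bar z_j)+F_b\bar z_j)$, and likewise for the second run. By monotonicity of $\partial g$ and (3.15),
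$$2\langle a-a^+,\bar a\rangle\ge t\|\pi\bar a\|^2+2\beta\|\bar a\|^2-tL^2\|b-b'\|^2.$$
Substitute these two estimates in the identity
$$\|a^+\|^2=\|a\|^2-2\langle a-a^+,\bar a\rangle+\|a^+-\bar a\|^2-\|a-\bar a\|^2.$$
Since $2\beta\le\frac34$, we have $\frac34\|a-\bar a\|^2+2\beta\|\bar a\|^2\ge\beta\|a\|^2$. It follows that
$$\|a^+\|^2+t\|\pi\bar a\|^2\le(1-\beta)\|a\|^2+tL^2\|b-b'\|^2. \tag{3.16}$$
Define $V_j=\|w_j-w_j'\|^2+(\beta/t)\|z_j-z_j'\|^2$. Convexity of the squared norm and (3.16) give
$$V_{j+1}\le(1-\beta)V_j+\beta L^2\|b-b'\|^2. \tag{3.17}$$
With the prescribed starting points, $V_0=0$. Hence $V_j\le L^2\|b-b'\|^2$ for all $j$, and $w_j$ is $L$-Lipschitz. Its values lie in $C$ because $\pi\bar z_j\in C$.

Next we identify the limit. By (3.16) with $b'=b$, the mapping $z_j\mapsto z_{j+1}$ is a contraction. Let $z^*=(x_k,v_k)_k$ be its fixed point and $\bar z^*$ the corresponding intermediate point. The second line of (3.13) gives $\|z^*-\bar z^*\|\le\frac12\|z^*-\bar z^*\|$. Thus $\bar z^*=z^*$, that is, $-F_bz^*\in\partial g(z^*)$.

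Put $y_k=b+L^{-1}\sum_{i=k+1}^nv_i$. The $v$-components of this inclusion say that $Ax_k-y_{k-1}$ is normal at $v_k$ to the ball of radius $q\tau_k$. Equivalently, $Lv_k$ is a subgradient of $\tau_k\kappa\|\cdot\|$ at $Ax_k-y_{k-1}$. The $x$-components say that $x_{k-1}-x_k-LA^*v_k\in\tau_k\partial\varphi(x_k)$. Adding the two subgradient inequalities yields
$$\big(x_{k-1}-x_k,\ L^2(y_k-y_{k-1})\big)\in\tau_k\partial\Phi(x_k,y_{k-1}).$$
So these points solve (1.7), and $\pi z^*=R_nb$.

Now apply (3.17) with $b'=b$ and the constant second run $z_j'=z^*$, $w_j'=R_nb$. By (3.7), $\|x_k-u\|\le(\ell+2)\tau$, while $\|v_k\|\le\tau$. Hence
$$V_0\le K^2+\frac{nK^2}{2n^2}\le 2K^2.$$
Thus $\|w_j-R_nb\|\le2Ke^{-\beta j/2}$. Together with (3.2), this proves (3.14).

Finally, let $L=2\kappa$. Then $q=\frac12$ and $K=2\sqrt3\,(\kappa\|A\|+3)M$. Choose
$$n=\Big\lceil2\log_2\frac{3K}{\delta M}\Big\rceil,\qquad j=\lceil n/\beta\rceil.$$
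The right side of (3.14) is at most $3K2^{-n/2}\le\delta M$. The number of operations is $O(nj)=O(n^4(n+\kappa\|A\|))$, which is bounded by (1.8). $\square$

## 4. Applications

We first return to the constrained pseudoinverse. For $\mu>0$, let $R^\mu$ be the mapping of Theorem 3.1 for (1.4) with
$$\varphi(x)=\frac\mu2\|x\|^2,\qquad u=P_C0,\qquad\kappa=\mu^2,\qquad L=2\mu^2,\qquad M=\mu. \tag{4.1}$$
The proximal mappings of $\varphi$ needed in (3.13) then have the form $x\mapsto P_C[(1-\alpha)x]$, as in (1.3).

**Theorem 4.1.** *Suppose that $S_b\neq\emptyset$. Put $x^\dagger=A_C^\dagger b$ and $r(x)=\|Ax-b\|-\|Ax^\dagger-b\|$.*

(i) *As $\mu\to\infty$, $R^\mu b\to x^\dagger$ in norm. More generally, $R^\mu b_\mu\to x^\dagger$ if $\mu^2\|b_\mu-b\|\to0$.*

(ii) *If there are $c_1,c_2>0$ such that*
$$\|x-x^\dagger\|\le c_1\big(\|x\|^2-\|x^\dagger\|^2\big)+c_2r(x),\qquad x\in C, \tag{4.2}$$
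*then $R^\mu b=x^\dagger$ for every $\mu\ge\max\{\|x^\dagger\|,\,2c_1,\,c_2/(2c_1)\}$.*

*Proof.* Let $p_\mu$ minimize $\Phi(\cdot,b)$ over $C$. Then $\frac12\|p_\mu\|^2+\mu r(p_\mu)\le\frac12\|x^\dagger\|^2$, and $r\ge0$ on $C$. Hence $\|p_\mu\|\le\|x^\dagger\|$ and $r(p_\mu)\to0$. Every weak cluster point of $p_\mu$ lies in $S_b$ and has norm at most $\|x^\dagger\|$, so it equals $x^\dagger$. The bound on the norms then gives $p_\mu\to x^\dagger$ strongly.

By strong convexity,
$$\Phi(x,b)-\Phi(p_\mu,b)\ge\frac\mu2\|x-p_\mu\|^2\ge\|x-p_\mu\|-\frac1{2\mu},\qquad x\in C.$$
Also $\|u-p_\mu\|\le\|p_\mu\|\le M$ once $\mu\ge\|x^\dagger\|$. Theorem 3.1 gives $\|R^\mu b-p_\mu\|\le\sqrt3/(2\mu)$. Since $R^\mu$ is $2\mu^2$-Lipschitz, (i) follows.

For (ii), multiply the nonnegative right side of (4.2) by $\mu/(2c_1)\ge1$. Since $\mu c_2/(2c_1)\le\mu^2$, we obtain (3.3) with $S=\{x^\dagger\}$ and $\varepsilon=0$. Moreover, $\|u-x^\dagger\|\le\|x^\dagger\|\le M$. $\square$

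The choice $\varphi=0$ requires only $A$, $A^*$, and $P_C$. On a bounded set it competes with every Lipschitz reconstruction, whether computable or not.

**Theorem 4.2.** *Let $R$ be the $2\kappa$-Lipschitz mapping obtained from (1.4) with $\varphi=0$, $L=2\kappa$, any $u\in C$, and any $M>0$.*

(i) *If $b\in A(C)$, $d(u,S_b)\le M$, and $d(x,S_b)\le\kappa\|Ax-b\|$ for all $x\in C$, then $Rb$ solves (1.2).*

(ii) *If $C$ lies in the ball of radius $M$ about $u$, then every $\kappa$-Lipschitz mapping $U:H_1\to H$ satisfies*
$$\sup_{p\in C}\|R(Ap)-p\|\le2\sqrt3\,\sup_{p\in C}\|U(Ap)-p\|. \tag{4.3}$$

*Proof.* Part (i) is Theorem 3.1(iii) with $S=S_b$ and $\varepsilon=0$. For (ii), let $E$ be the supremum on the right of (4.3). Then $\|x-p\|\le\kappa\|Ax-Ap\|+2E$ for all $x,p\in C$. Apply (3.4) with $b=Ap$, $S=\{p\}$, and $\varepsilon=2E$. $\square$

Our second application is the recovery of sparse vectors and low-rank matrices. Let $H$ be $\mathbb R^N$, the space of real $N_1\times N_2$ matrices, or the space of Hermitian $N\times N$ matrices, with the Euclidean norm. For $x\in H$, let $x_1^*\ge x_2^*\ge\cdots$ be the absolute values of the entries in the vector case, and the singular values in the matrix cases. Put
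$$\|x\|_1=\sum_ix_i^*,\qquad E_s(x)=\sum_{i>s}x_i^*.$$
Thus $E_s(x)=0$ means that $x$ is $s$-sparse, or has rank at most $s$.

An operator $A:H\to\mathbb R^m$ has the *robust null space property* of order $s\ge1$, with constants $0<\rho<1$ and $\nu>0$, if
$$\Big(\sum_{i\le s}(h_i^*)^2\Big)^{1/2}\le\frac\rho{\sqrt s}E_s(h)+\nu\|Ah\|,\qquad h\in H. \tag{4.4}$$
This is a standard sufficient condition for robust recovery by minimization of $\|\cdot\|_1$ [17, 18]. The next lemma is known, with other constants; see [17, Theorem 4.25] and [18]. We include its short proof.

**Lemma 4.3.** *Assume (4.4), and put $\mu=2/((1-\rho)\sqrt s)$ and $\kappa=4\nu/(1-\rho)$. Then*
$$\|x-p\|\le\mu\big(\|x\|_1-\|p\|_1\big)+\kappa\|Ax-Ap\|+2\mu E_s(p),\qquad x,p\in H. \tag{4.5}$$

*Proof.* Let $h=x-p$ and $\Gamma=\|x\|_1-\|p\|_1+2E_s(p)$, and let $a$ be the left side of (4.4). Mirsky's inequality [19] states that $\|p+h\|_1\ge\sum_i|p_i^*-h_i^*|$; the vector case is that of diagonal matrices. Splitting this sum at $i=s$ gives
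$$E_s(h)\le\Gamma+\sum_{i\le s}h_i^*\le\Gamma+\sqrt s\,a.$$
By (4.4), $(1-\rho)E_s(h)\le\Gamma+\nu\sqrt s\|Ah\|$. Since $h_i^*\le a/\sqrt s$ for $i>s$, we also have
$$\|h\|\le a+\Big(\frac{aE_s(h)}{\sqrt s}\Big)^{1/2}\le\frac32a+\frac{E_s(h)}{2\sqrt s}\le\frac{2E_s(h)}{\sqrt s}+\frac32\nu\|Ah\|.$$
The last two estimates yield $\|h\|\le\mu\Gamma+\kappa\|Ah\|$. $\square$

**Theorem 4.4.** *Assume (4.4), and put $\kappa=4\nu/(1-\rho)$. There is a mapping $D:\mathbb R^m\to H$ with the following properties.*

(i) *$D$ is $3\kappa$-Lipschitz on $\mathbb R^m$.*

(ii) *For all $p\in H$ and $e\in\mathbb R^m$,*
$$\|D(Ap+e)-p\|\le\frac7{1-\rho}\,\frac{E_s(p)}{\sqrt s}+3\kappa\|e\|. \tag{4.6}$$
*In particular, $D(Ap)=p$ whenever $E_s(p)=0$.*

(iii) *For every $0<\delta\le1$ there is a $3\kappa$-Lipschitz mapping $D_\delta$ with $\|D_\delta b-Db\|\le\delta\kappa\|b\|$ for all $b$. After normalizing $b$, it is evaluated within the number of operations (1.8). The proximal mappings involved are soft thresholdings of entries or of singular values.*

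*Proof.* Take $\mu$ from Lemma 4.3, and apply Section 3 with
$$C=H,\qquad\varphi=\mu\|\cdot\|_1,\qquad u=0,\qquad L=2\kappa,\qquad M=\kappa.$$
Let $w_j$ be an output of (3.13) of accuracy $\delta M$. For $b=0$ all iterates vanish, whatever $n$ is. Hence $w_j(0)=0$ and $R0=0$.

For an $L$-Lipschitz mapping $U$ with $U0=0$, define $\widehat Ub=\|b\|\,U(b/\|b\|)$ and $\widehat U0=0$. If $v,v'$ are unit vectors and $0\le a\le a'$, then
$$\begin{aligned}
\|aUv-a'Uv'\|&\le La\|v-v'\|+L(a'-a)\\
&\le\sqrt2L\big(aa'\|v-v'\|^2+(a'-a)^2\big)^{1/2}=\sqrt2L\|av-a'v'\|.
\end{aligned}$$
Thus $\widehat U$ is $\sqrt2L$-Lipschitz. Set $D=\widehat R$ and $D_\delta=\widehat{w_j}$. Since $2\sqrt2<3$, parts (i) and (iii) follow from Theorems 3.1 and 3.3.

By (i), it suffices to prove (4.6) for $e=0$. Put $\varepsilon=2\mu E_s(p)$. Taking $x=0$ in (4.5) gives
$$\|p\|\le\kappa\|Ap\|+\varepsilon.$$
This settles the case $Ap=0$. Otherwise we may assume by homogeneity that $\|Ap\|=1$, so that $\|u-p\|\le M+\varepsilon$. Inequality (4.5) is (3.3) for $b=Ap$ and $S=\{p\}$. Therefore
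$$\|D(Ap)-p\|\le\sqrt3\,\varepsilon=\frac{4\sqrt3}{1-\rho}\,\frac{E_s(p)}{\sqrt s},$$
and $4\sqrt3<7$. $\square$

Suppose now that $A$ is an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries. There are absolute constants $c_0,c_1,\rho,\nu$ such that, if $1\le s\le N$ and $m\ge c_0s\log(eN/s)$, then (4.4) holds with probability at least $1-2e^{-c_1m}$ [17, Chapters 6 and 9]. On this event, the decoder $D$ has a Lipschitz constant bounded by an absolute constant. We close by showing that the minimum norm decoder does not.

**Theorem 4.5.** *Let $m\le N$, and let $A$ be an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries. With probability at least $1-e^{-m}$, every mapping $B:\mathbb R^m\to\mathbb R^N$ that assigns to each $b$ a solution of $Ax=b$ of minimum $\ell_1$-norm has Lipschitz constant at least*
$$\frac12\sqrt{\frac m{\log(eN/m)}}. \tag{4.7}$$

*Proof.* Let $a_1,\dots,a_N$ be the columns of $A$. Almost surely, every submatrix $A_I$ formed by $m$ columns is invertible. Almost surely, too, no $\lambda\in\mathbb R^m$ satisfies $|\langle a_i,\lambda\rangle|=1$ for $m+1$ indices. Indeed, $m$ columns and a choice of signs determine $\lambda$, and each remaining column is independent of it.

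By linear programming duality, a minimum $\ell_1$-norm solution $x$ admits a $\lambda$ with $\langle a_i,\lambda\rangle=\operatorname{sign}x_i$ on its support. Hence $Bb$ always has at most $m$ nonzero entries.

We may assume that $B$ is continuous. The finitely many closed sets $\{b:\operatorname{supp}Bb\subset I\}$, with $|I|=m$, cover $\mathbb R^m$, so one of them has an interior point. Near that point, $Bb$ is $A_I^{-1}b$ extended by zeros. The Lipschitz constant of $B$ is therefore at least $\min_{|I|=m}\|A_I^{-1}\|$.

For fixed $I$, the matrix $W=mA_I^TA_I$ has the Wishart density, which is proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$ on positive definite matrices [20]. For $\theta>0$, adding $\theta$ times the identity to $W$ multiplies this density by at most $e^{-m\theta/2}$. Integrating gives
$$\mathbb P\big(\lambda_{\min}(W)\ge\theta\big)\le e^{-m\theta/2}.$$
Take $\theta=4\log(eN/m)$. There are at most $(eN/m)^m$ sets $I$. Outside an event of probability at most $(eN/m)^{-m}\le e^{-m}$, all of them satisfy $\|A_I^{-1}\|>\sqrt{m/\theta}$, which is (4.7). $\square$
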